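\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Context Graphs - A Hammersley--Clifford Theory for Stratified Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Hammersley--Clifford theorem ties the interactions of a positive distribution to the cliques of its graph, and much of the theory of learning graphical models rests on it. A stratified graphical model has a separate graph in each context. The classical theorem sees only their union, which can be complete even when every context graph has small cliques. We show what the context graphs imply by themselves, for $d$ binary variables and without any decomposability assumption. First, whenever an interaction is split into parts $A$ and $B$, some single context has at least $\sqrt{|A||B|}$ edges between the parts. This bound is sharp, and its case $|A|=1$ is Huang's sensitivity theorem. Second, if no context graph has a clique of more than $k$ nodes, the distribution has one factor for each set that is complete in some context, and the size of the factors is bounded in terms of $k$. Interactions can have order exponential in $k$, but only $O(d^{k-1})$ of them have order above $k$. As a consequence, for fixed $k$ the number of observations needed to learn the distribution within total variation distance $\varepsilon$ is of exact order $d^k/\varepsilon^2$. It is of exact order $d\log d/\varepsilon^2$ when the context graphs have bounded treewidth. These are the rates of ordinary graphical models.
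\end{abstract}

\section{Introduction}
The theorem of Hammersley and Clifford (1971) turns a qualitative description of dependence into a parametric model. If a positive distribution is Markov with respect to a graph, all of its log-linear interactions are complete sets of that graph. Small cliques therefore mean interactions of low order and few parameters. Guarantees for learning, such as those of Klivans and Meka (2017) and Devroye et al.\ (2020), start from a bound of this kind.

Context-specific independence allows an edge to vanish for some values of the other variables (Boutilier et al., 1996; Corander, 2003; H{\o}jsgaard, 2004). The stratified graphical models (SGMs) of Nyman et al.\ (2014) do this at the finest possible resolution, since each edge can be switched off separately for each outcome of its common neighbors. Nyman et al.\ obtained a factorization for a decomposable subclass. They left open the treatment of the remaining models, and they asked how the required size of a dataset depends on the size of the cliques. Nyman et al.\ (2016) and Pensar et al.\ (2017) later gave methods for fitting and scoring general models. The complexity of an SGM is still measured by the cliques of its underlying graph, although the edges of such a clique need never be present together.

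Several context-specific versions of the Hammersley--Clifford theorem are known. Edera et al.\ (2013) apply the classical theorem to the conditional distribution given each partial context. Alexandr et al.\ (2022) characterize the distributions of a decomposable model specified by a staged tree. Baddeley and M{\o}ller (1989) and Fridman (2003) allow the graph to depend on the configuration, under structural conditions on how it may change. To our knowledge, no earlier result bounds the interactions of an arbitrary positive distribution by the cliques that occur in single contexts.

Here we prove such bounds. The literal analogue of the classical theorem is false: an interaction of order eight can occur when no context has a clique larger than a triangle. Two statements take its place. One is a sharp square-root law for the number of edges that an interaction forces into a single context, which extends the sensitivity theorem of Huang (2019) from first to second differences. The other is a factorization over the sets that are complete in some context, each enlarged by a bounded number of variables. The factorization gives matching upper and lower bounds on the sample size, with both the graph and the labels unknown.

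Section \ref{secCG} introduces context graphs. Section \ref{secOrder} bounds the order of the interactions, and Section \ref{secFact} derives the factorization. Learning is treated in Section \ref{secLearn}. Section \ref{secEx} gives examples that show how far the bounds are sharp, and the last section lists some open questions. Two longer proofs are placed in the appendices.

\section{Context Graphs}
\label{secCG}
Let $\Delta=\{1,\ldots,d\}$ and let $P$ be a strictly positive distribution on $\X_\Delta=\{0,1\}^\Delta$. Every real function on $\X_\Delta$ is a multilinear polynomial in a unique way. In particular,
\[
f(x)=\log P(x)=\sum_{T\subseteq\Delta}\phi_T\prod_{i\in T}x_i .
\]
A non-empty set $T$ with $\phi_T\neq0$ is an \textit{interaction}, and $|T|$ is its \textit{order}. We write $x\oplus i$ for $x$ with coordinate $i$ flipped, and $x^{i\to b}$ for $x$ with that coordinate set to $b$. A \textit{face} is obtained by fixing some coordinates and leaving the others free. Put
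\[
\partial_if(x)=f(x^{i\to1})-f(x^{i\to0}),\qquad \partial_K=\prod_{i\in K}\partial_i .
\]
A \textit{top monomial} of a non-zero polynomial is a monomial of maximal degree with non-zero coefficient. We use three elementary facts.
\begin{itemize}
\item[(F1)] For $S\subseteq K$, the value $\partial_Kf(y)$ is a signed sum of the values of $\partial_Sf$ at the points that agree with $y$ outside $K\setminus S$.
\item[(F2)] A non-empty set $K$ is contained in an interaction if and only if $\partial_Kf\not\equiv0$.
\item[(F3)] Fixing variables outside a top monomial does not change its coefficient. Hence a non-zero polynomial of degree at most $r$ is non-zero on at least a fraction $2^{-r}$ of the cube.
\end{itemize}

A stratified graph (SG) consists of an underlying graph $G$ and, for each edge $\{i,j\}$, a set of outcomes of the common neighbors of $i$ and $j$. These outcomes are the \textit{labels} of the edge. A label states that $X_i$ and $X_j$ are independent given that outcome and any values of the remaining variables. For decomposable $G$ this agrees with Nyman et al.\ (2014), and for general $G$ we follow Pensar et al.\ (2017). Each outcome $x$ selects an ordinary graph, obtained by deleting the edges that have a label matching $x$. For example, a triangle with the label $X_1=1$ on the edge $\{2,3\}$ gives a path when $x_1=1$ and a triangle when $x_1=0$. Since $\partial_{ij}f(x)$ is the log odds ratio of $X_i$ and $X_j$ given the other coordinates of $x$, these graphs can be defined directly from the distribution.

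\begin{definition}
Context graph. The context graph of $P$ at $x\in\X_\Delta$ is the graph $G_x$ on $\Delta$ in which $i$ and $j$ are adjacent if and only if $\partial_{ij}f(x)\neq0$.
\end{definition}

The same definition applies to any real function on a cube. If $P$ satisfies the restrictions of an SG, then $G_x$ is a subgraph of the graph that the SG selects at $x$. Conversely, let $G$ be the union of all $G_x$. By (F2), $\partial_{ij}f$ depends only on the common neighbors of $i$ and $j$ in $G$. Labeling each edge with all outcomes at which $\partial_{ij}f$ vanishes gives the \textit{SG of $P$}. It corresponds to the maximal regular representation of Nyman et al.\ (2014), and it carries the same information as the family of context graphs.

\begin{definition}
Active set. A non-empty set $K\subseteq\Delta$ is active if it is complete in at least one context graph. The context clique number $\omega(P)$ is the largest size of an active set.
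\end{definition}

The context clique number can be much smaller than the cliques of the underlying graph. Take $d=2m$ variables $u_1,\ldots,u_m,v_1,\ldots,v_m$ and let
\begin{equation}
\label{complete}
f=\sum_{i<j}(u_i-u_j)^2(v_i-v_j)^2 ,
\end{equation}
where, as in all our examples, the normalizing constant is omitted. Each set $\{u_i,u_j,v_i,v_j\}$ is an interaction, so the underlying graph is complete and the classical theorem gives no information. However, $u_i$ and $u_j$ are adjacent only in contexts where $v_i\neq v_j$. Every context graph is thus bipartite on the $u$-variables, and likewise on the $v$-variables, so $\omega(P)\le4$.

\section{Bounding the Order of the Interactions}
\label{secOrder}
If an interaction is split into two parts $A$ and $B$, all $|A||B|$ edges between the parts belong to the underlying graph. Our first theorem states how many of them must be present at the same time.

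\begin{theorem}
\label{sqrt}
Let $A$ and $B$ be disjoint non-empty subsets of an interaction. Then some context graph has at least $\sqrt{|A||B|}$ edges between $A$ and $B$. The bound is attained whenever $|A|$ and $|B|$ are perfect squares.
\end{theorem}

In particular, the order of an interaction is at most $2e$ if every context graph has at most $e\ge1$ edges, and at most $s^2+1$ if every context graph has maximum degree at most $s$. For $A=\{a\}$ and $f=x_ag(x_B)$, the theorem says that a function $g$ of degree $|B|$ has a point at which at least $\sqrt{|B|}$ first differences are non-zero. This is the theorem of Huang (2019).

Huang's argument works with a level set of $g$. A condition on second differences does not pass to level sets, so we keep his signed adjacency matrices and replace the rest of the argument by a winding number. A determinant is used in a similar way by Exel and Loring (1989) for almost commuting unitary matrices.

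\begin{proof}
Put $T=A\cup B$. By (F2), we can fix the variables outside $T$ so that
\[
\tau=\sum_{x\in\X_T}(-1)^{|x|}f(x)\neq0,
\]
where $|x|$ is the number of ones in $x$. Consider the complex inner product space with orthonormal basis $\{\mathbf e_x:x\in\X_T\}$, and let $\mathcal E$ and $\mathcal O$ be the spans of the basis vectors with $|x|$ even and odd, respectively. For $a\in T$ define
\[
\gamma_a\mathbf e_x=(-1)^{\sum_{j\in T,\,j<a}x_j}\,\mathbf e_{x\oplus a}.
\]
These operators are Hermitian, with $\gamma_a^2=I$ and $\gamma_a\gamma_b=-\gamma_b\gamma_a$ for $a\neq b$. For real $t$ let $D_t\mathbf e_x=\exp(\mathrm itf(x))\mathbf e_x$, and set
\[
U_t=D_t\Big(|A|^{-1/2}\sum_{a\in A}\gamma_a\Big)D_t^{-1},\qquad V=|B|^{-1/2}\sum_{b\in B}\gamma_b .
\]
Both $U_t$ and $V$ are Hermitian, have square $I$, and exchange $\mathcal E$ with $\mathcal O$. Hence the restriction $W_t$ of $VU_t$ to $\mathcal E$ is unitary, its inverse is the restriction of $U_tV$, and
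\begin{equation}
\label{det}
\det W_t=\frac{\det(D_t|_{\mathcal O})}{\det(D_t|_{\mathcal E})}\det W_0=\exp(-\mathrm it\tau)\det W_0 .
\end{equation}

Suppose that $-1$ is not an eigenvalue of $W_t$ for any $t$. The sum of the arguments of the eigenvalues, each taken in $(-\pi,\pi)$, is then a bounded continuous function of $t$. By \eqref{det} and continuity it equals a constant minus $t\tau$, which is unbounded. Therefore some $W_t$ has the eigenvalue $-1$, and for this $t$ the matrix $VU_t+U_tV$ has the eigenvalue $-2$.

Column $x$ of this matrix is supported on the rows $x\oplus a\oplus b$ with $a\in A$ and $b\in B$. As $\gamma_a$ and $\gamma_b$ anticommute, the entry in such a row is
\[
\pm\frac{\exp\big(\mathrm it[f(x\oplus a)-f(x)]\big)-\exp\big(\mathrm it[f(x\oplus a\oplus b)-f(x\oplus b)]\big)}{\sqrt{|A||B|}} .
\]
It is zero if $\partial_{ab}f(x)=0$, and its modulus is always at most $2/\sqrt{|A||B|}$. The largest absolute column sum of a matrix is at least the modulus of every eigenvalue. So some column has at least $\sqrt{|A||B|}$ non-zero entries, and each of them gives an edge of the corresponding context graph. Sharpness is shown in Section \ref{secEx}.
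\end{proof}

We turn to cliques. For a smooth function of real variables the question would be easy: near a point where a mixed derivative $\partial_Kf$ is non-zero, each second derivative within $K$ is non-zero on an open dense set. On the cube there are no small perturbations, and an interaction need not be active. Nevertheless, its order is bounded. Let $R(k)$ be the supremum of the orders of the interactions of all $P$ with $\omega(P)\le k$, on any number of variables.

\begin{theorem}
\label{order}
For every $k\ge1$ the number $R(k)$ is finite. More precisely,
\[
\lfloor 2^{k/2}\rfloor\le R(k)\le 2^{2^{O(k^5\log (k+1))}} .
\]
If in every context graph each set $U$ of nodes spans at most $s|U|$ edges, then every interaction has order at most $s2^{8s+2}+1$.
\end{theorem}
\begin{proof}
The upper bounds are proved in Appendix A and the lower bound in Section \ref{secEx}.
\end{proof}

\section{Factorization over Active Sets}
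\label{secFact}
Theorem \ref{order} leaves up to $d^{R(k)}$ possible interactions. The next theorem reduces this to the number found in an ordinary graphical model, up to a constant factor. For a graph $H$, let $\nu(H)$ be the number of its non-empty complete sets. This is the number of free parameters in the graphical model of $H$.

\begin{theorem}
\label{factor}
For every $k$ there is a constant $C_k$ such that the following hold for every positive distribution $P$ with $\omega(P)\le k$.
\begin{itemize}
\item[(a)] For each active set $K$ there are a set $W(K)\supseteq K$ with $|W(K)|\le C_k$ and a positive function $\psi_K$, such that
\[
P(x)=\prod_{K\text{ active}}\psi_K(x_{W(K)}).
\]
\item[(b)] The number of interactions is at most $C_k\max_x\nu(G_x)$.
\item[(c)] The number of interactions of order greater than $k$ is at most $C_kd^{k-1}$.
\end{itemize}
For $k\ge3$ the exponent in (c) cannot be lowered.
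\end{theorem}

In the rest of this section $\omega(P)\le k$, $R=R(k)$ and $Q=\binom{k+1}{2}$. We use the following anti-concentration theorem of Razborov and Viola (2013), which builds on Costello et al.\ (2006); see also Meka et al.\ (2016).
\begin{quote}
For every $R$ and $\epsilon>0$ there is an integer $m_0$ such that a multilinear polynomial of degree between $1$ and $R$ with $m_0$ pairwise disjoint top monomials vanishes on at most a fraction $\epsilon$ of the cube.
\end{quote}
Take $m_0$ for $\epsilon=1/(Q+1)$ and put $b=QR^2m_0$. A \textit{null context} of a function $g$ is a partial outcome $y_C$ such that $g(x)=0$ whenever $x_C=y_C$. Its \textit{length} is $|C|$, and it is \textit{minimal} if no proper part of it is a null context.

\begin{lemma}
\label{short}
Let $K$ be a set with $2\le|K|\le k+1$ that is not active. For every $y\in\X_\Delta$ there are a pair $e\subseteq K$ and a set $C$ with $|C|\le b$ such that $y_C$ is a null context of $\partial_ef$.
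\end{lemma}
\begin{proof}
Consider the at most $Q$ polynomials $\partial_ef$ with $e\subseteq K$. Each has degree at most $R$. Suppose that one of them is non-constant and does not have $m_0$ disjoint top monomials. Choose a maximal disjoint family of its top monomials, and in all the polynomials fix the variables of this family to their values in $y$. This fixes at most $m_0R$ variables, lowers the degree of the chosen polynomial, and raises no degree. Repeat the step as long as possible. There are at most $QR$ steps, so the set $C$ of fixed variables has size at most $b$.

If none of the final polynomials is identically zero, each vanishes on at most a fraction $1/(Q+1)$ of the face $x_C=y_C$. They are then all non-zero at some point, and $K$ is active, a contradiction.
\end{proof}

The count in the next proof uses an observation of Nisan and Smolensky (see Buhrman and de Wolf, 2002), namely that a null context meets every top monomial.

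\begin{lemma}
\label{pairs}
To each pair $e\subseteq\Delta$ one can assign a set $Z_e\subseteq\Delta\setminus e$ with $|Z_e|\le b(2R)^b$, so that the following holds. If a non-empty set $K$ with $|K|\le k+1$ is contained in an interaction and is not active, then $|Z_e\cap K|\ge2$ for some pair $e\subseteq K$.
\end{lemma}
\begin{proof}
A polynomial of degree at most $R$ has at most $(2R)^r$ minimal null contexts of length at most $r$. This is clear if $r=0$ or if the polynomial is constant. Otherwise fix a top monomial. By (F3), each null context assigns a value to one of its variables, which gives at most $2R$ possibilities. What remains of a minimal null context is a minimal null context of the restricted polynomial, so the bound follows by induction on $r$.

Let $Z_e$ be the set of variables that occur in minimal null contexts of $\partial_ef$ of length at most $b$. It has the stated size, and it is disjoint from $e$ because $\partial_ef$ does not depend on $x_e$.

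Given $K$, choose $y$ with $\partial_Kf(y)\neq0$. On the face through $y$ with free coordinates $K$, the function $\partial_{K\setminus l}f$ depends only on coordinate $l$ and takes two different values. We can therefore choose the coordinates $y_l$, $l\in K$, separately so that
\begin{equation}
\label{corner}
\partial_Kf(y)\neq0\quad\text{and}\quad\partial_{K\setminus l}f(y)\neq0\ \text{ for all } l\in K .
\end{equation}
Take $e$ and $C$ from Lemma \ref{short}, and shrink $C$ until $y_C$ is minimal. Then $C\subseteq Z_e$. Since $e\subseteq K\setminus C$, (F1) gives $\partial_{K\setminus C}f(y)=0$. By \eqref{corner}, $|K\cap C|\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{factor}]
For an active set $K$ put
\[
W_0=K,\qquad W_{t+1}=W_t\cup\bigcup_{e\subseteq W_t}Z_e,\qquad W(K)=W_R .
\]
Then $|W(K)|\le w$ for a constant $w$ depending only on $k$.

Let $T$ be an interaction. Starting from $U=T$, we delete elements as follows. While $|U|\ge k+2$, apply Lemma \ref{pairs} to any subset of $U$ of size $k+1$, and delete one of the two elements of $Z_e$ that it provides. Once $|U|\le k+1$, and as long as $U$ is not active, apply the lemma to $U$ and delete both elements. The process ends at an active set $K$ after at most $R$ steps. Every deleted element lies in $Z_e$ for a pair $e$ that is still present just after the deletion. Reading the steps backwards gives $T\subseteq W(K)$. Grouping the terms of $f$ according to $K$, and putting the constant term into any factor, proves (a).

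At most $2^w$ interactions lead to the same $K$. If $K$ is active, the product of $\partial_ef$ over the pairs $e\subseteq K$ is a non-zero function of degree at most $QR$. By (F3), $K$ is complete in at least a fraction $2^{-QR}$ of the context graphs. Averaging over $x$ shows that there are at most $2^{QR}\max_x\nu(G_x)$ active sets, which proves (b).

If $|T|>k$, the process passes through a set of size $k+1$. This set is not active and loses two elements, so $|K|\le k-1$. There are at most $d^{k-1}$ such sets $K$, which proves (c). Sharpness is shown in Section \ref{secEx}.
\end{proof}

\section{Learning SGs and the Required Size of the Dataset}
\label{secLearn}
Let $\mathcal H$ be a non-empty family of graphs on $\Delta$ that is closed under deletion of edges. Let $\mathcal P(\mathcal H)$ consist of the positive distributions whose context graphs all belong to $\mathcal H$. No restriction is placed on the underlying graph, the placement of the labels, or the size of the parameters. For $n$ independent observations, the minimax risk in total variation distance is
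\[
\mathcal R_n(\mathcal H)=\inf_{\hat P}\ \sup_{P\in\mathcal P(\mathcal H)}\E\,\mathrm{TV}(\hat P,P).
\]
We write $\asymp_k$ for equality up to positive factors that depend only on $k$.

\begin{theorem}
\label{minimax}
Let $d\ge k\ge2$, and suppose that no graph in $\mathcal H$ has a clique of more than $k$ nodes.
\begin{itemize}
\item[(a)] Put $\nu=\max_{H\in\mathcal H}\nu(H)$. There are an absolute constant $c>0$ and a constant $C'_k$ such that
\[
c\min\{1,\sqrt{\nu/n}\}\le\mathcal R_n(\mathcal H)\le C'_k\sqrt{\nu\log d/n}.
\]
\item[(b)] If $\mathcal H$ consists of all graphs with cliques of at most $k$ nodes, then
\[
\mathcal R_n(\mathcal H)\asymp_k\min\{1,\sqrt{d^k/n}\}.
\]
\item[(c)] If $\mathcal H$ consists of all subgraphs of decomposable graphs with cliques of at most $k$ nodes, then
\[
\mathcal R_n(\mathcal H)\asymp_k\min\{1,\sqrt{d\log d/n}\}.
\]
\end{itemize}
All three lower bounds hold already for the ordinary graphical models with graphs in $\mathcal H$.
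\end{theorem}
\begin{proof}
The proof is given in Appendix B.
\end{proof}

Thus, in cases (b) and (c), allowing a separate graph in each of the $2^d$ contexts changes the required sample size only by a factor depending on $k$. For example, $O(d^4/\varepsilon^2)$ observations suffice for every distribution with $\omega(P)\le4$, including \eqref{complete}. The graphical model of the underlying graph of \eqref{complete} requires order $2^d/\varepsilon^2$. Devroye et al.\ (2020) proved bounds of the form (a) for ordinary pairwise models, and Koehler (2020) proved the lower bound in (c) for trees.

To recover the SG itself, dependencies must be strong enough to be detected. Assume that for known constants $\eta,\alpha>0$,
\begin{equation}
\label{strength}
P(x_i\mid x_{\Delta\setminus i})\ge\eta\ \text{ for all } i,x,\qquad |\partial_{ij}f(x)|\ge\alpha\ \text{ for all } x \text{ and all edges }\{i,j\}\text{ of }G_x .
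\end{equation}
Put $R=R(k)$ and $D=\lceil R2^{R+2}\alpha^{-2}\log^2(1/\eta)\rceil$; any upper bound for $R(k)$ may be used instead. For $W\subseteq\Delta\setminus i$, let $\hat\ell_i(x_W)$ be the empirical log odds of $X_i=1$ given $X_W=x_W$. The first step below is a neighborhood search in the manner of Bresler et al.\ (2013).

\begin{algorithm}
\label{algo}
Recovery of the underlying graph and the labels.
\end{algorithm}
\begin{enumerate}
\item For each node $i$, find a smallest set $U_i\subseteq\Delta\setminus i$ of at most $D$ nodes with the following property. Whenever $U_i\subseteq W\subseteq\Delta\setminus i$, $|W|\le2D$, and $x_W,x'_W$ agree on $U_i$, we have $|\hat\ell_i(x_W)-\hat\ell_i(x'_W)|<\alpha/2$.
\item Join $i$ to the nodes in $U_i$.
\item For each edge $\{i,j\}$ and each outcome of its common neighbors, extend the outcome by zeros to $x_{U_i}$. Make it a label if $|\hat\ell_i(x_{U_i}\oplus j)-\hat\ell_i(x_{U_i})|<\alpha/2$.
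\end{enumerate}

\begin{theorem}
\label{recover}
Let $d\ge2$ and $0<\xi<1$. If $\omega(P)\le k$ and \eqref{strength} holds, then Algorithm \ref{algo} returns the SG of $P$ with probability at least $1-\xi$ from $n\ge C\log(d/\xi)$ observations, in time $O(nd^{C})$. The constant $C$ depends only on $k$, $\eta$ and $\alpha$.
\end{theorem}
\begin{proof}
We first bound the degrees in the underlying graph by the argument of Nisan and Szegedy (1994). The function $g=\partial_if$ satisfies $|g|\le\log(1/\eta)$, and it has degree at most $R$ by Theorem \ref{order}. Under the uniform distribution, its Fourier expansion gives
\[
\sum_j\E(\partial_jg)^2=4\sum_S|S|\,\hat g(S)^2\le4R\log^2(1/\eta).
\]
By (F3) and \eqref{strength}, each neighbor $j$ of $i$ contributes at least $\alpha^22^{-R}$. So $i$ has at most $D$ neighbors.

There are at most $(2d)^{2D+1}$ outcomes of between $1$ and $2D+1$ variables, and each has probability at least $\eta^{2D+1}$. By Hoeffding's inequality and a union bound, for a suitable $C$ all the estimates $\hat\ell_i(x_W)$ have error less than $\alpha/4$ with probability at least $1-\xi$. Assume that this event occurs.

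If $W$ contains all neighbors of $i$, the true log odds is $\partial_if(x)$. Hence the set of neighbors passes the test in step 1. A set $U$ that omits a neighbor $j$ fails the test: take $W$ to be $U$ together with all neighbors, and flip $x_j$ in a context where the edge is present. So $U_i$ is the set of neighbors. In step 3 the true difference is $\partial_{ij}f(x)$, which is either zero or at least $\alpha$ in modulus, so the labels are correct. The searches range over $d^{O(D)}$ sets and outcomes, which gives the running time.
\end{proof}

\section{Illustration of the Bounds}
\label{secEx}
We first show that Theorem \ref{sqrt} is sharp, using the function behind the construction of Chung et al.\ (1988). Divide $r^2$ variables into $r$ blocks of size $r$. Let $g_r$ equal one if some block consists entirely of ones, and zero otherwise. Its degree is $r^2$. At every point at most $r$ of its first differences are non-zero. Indeed, if no block is full there is at most one in each block, if exactly one block is full they all belong to that block, and otherwise there are none. For $|A|=r^2$ and $|B|=s^2$, let $f=g_r(x_A)g_s(x_B)$. Then $A\cup B$ is an interaction and $\partial_{ab}f=\partial_ag_r\,\partial_bg_s$ for $a\in A$, $b\in B$. No context graph has more than $rs=\sqrt{|A||B|}$ edges between $A$ and $B$.

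Next we prove the lower bound in Theorem \ref{order}. Given a graph $H$ on $m\ge3$ nodes, let
\[
f(x)=\prod_{i=1}^mx_i-\sum_{\{i,j\}\in H}x_ix_j .
\]
This function has an interaction of order $m$. If all coordinates of $x$ equal one, $G_x$ is the complement of $H$. If $x_l=0$, then $G_x$ and $H$ coincide after node $l$ is removed. Therefore $\omega(P)\le k$ provided that $H$ has no complete set of size $k$ and no independent set of size $k+1$. For $k\ge4$, Erd\H{o}s (1947) showed that there is a graph on $\lfloor2^{k/2}\rfloor$ nodes with neither a complete nor an independent set of size $k$. For $k\le3$ the trivial bound $R(k)\ge k$ suffices.

The first deviation from the classical theorem occurs at $k=3$. By the choice made in \eqref{corner}, any three nodes of an interaction form an active set, so $R(2)=2$. On the other hand, the cycle of length eight with its four long diagonals has no triangle and no independent set of size four, so $R(3)\ge8$.

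Finally, consider Theorem \ref{factor}(c) with $k\ge3$. Divide the nodes $3,\ldots,d$ into classes $B_1,\ldots,B_{k-1}$ of nearly equal size, and let
\[
f(x)=(x_1x_2-1)\prod_{t=1}^{k-1}\ \sum_{i\in B_t}x_i .
\]
Nodes in the same class are never adjacent, so a complete set of size $k+1$ would consist of the nodes $1$ and $2$ and one node from each class. Both $1$ and $2$ can be adjacent to a class node only if $x_1=x_2=1$, and in that case no two class nodes are adjacent. Hence $\omega(P)\le k$, while there are at least $\lfloor(d-2)/(k-1)\rfloor^{k-1}$ interactions of order $k+1$.

\section{Discussion}
The cliques that occur in single contexts control the order and the number of the interactions of an SGM, and the amount of data needed to learn it. For these purposes neither a decomposable underlying graph nor a restriction on where labels are placed is needed. A bound on $\omega(P)$ is therefore a natural way to delimit a space of non-decomposable models. The bounds on the order in Theorems \ref{sqrt} and \ref{order} also hold for variables with more than two levels, because any non-zero interaction is visible in a subtable with two levels per variable.

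The dependence on $d$ and $n$ in Theorem \ref{minimax}(b) and (c) is exact, but we have not determined the dependence on $k$. The bounds on $R(k)$ are roughly one exponential apart, and our constants are too large for practical use. The estimator behind Theorem \ref{minimax} is not computationally efficient. Two further questions remain open. The first is whether the order is polynomial in $k$ when the context graphs have treewidth less than $k$. The second is whether Theorem \ref{sqrt} extends to three or more parts, with mixed differences of higher order in place of edges.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Alexandr, Y., Duarte, E., and Vill, J. (2022). Decomposable context-specific models. arXiv:2210.11521.

Baddeley, A. and M{\o}ller, J. (1989). Nearest-neighbour Markov point processes and random sets. \textit{Int. Stat. Rev.} 57, 89--121.

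Boutilier, C., Friedman, N., Goldszmidt, M., and Koller, D. (1996). Context-specific independence in Bayesian networks. \textit{Proc. UAI}, 115--123.

Bresler, G., Mossel, E., and Sly, A. (2013). Reconstruction of Markov random fields from samples: some observations and algorithms. \textit{SIAM J. Comput.} 42, 563--578.

Buhrman, H. and de Wolf, R. (2002). Complexity measures and decision tree complexity: a survey. \textit{Theoret. Comput. Sci.} 288, 21--43.

Chung, F., F\"uredi, Z., Graham, R., and Seymour, P. (1988). On induced subgraphs of the cube. \textit{J. Combin. Theory A} 49, 180--187.

Corander, J. (2003). Labelled graphical models. \textit{Scand. J. Stat.} 30, 493--508.

Costello, K., Tao, T., and Vu, V. (2006). Random symmetric matrices are almost surely nonsingular. \textit{Duke Math. J.} 135, 395--413.

Devroye, L. and Lugosi, G. (2001). \textit{Combinatorial Methods in Density Estimation}. Springer.

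Devroye, L., Mehrabian, A., and Reddad, T. (2020). The minimax learning rates of normal and Ising undirected graphical models. \textit{Electron. J. Stat.} 14. arXiv:1806.06887.

Edera, A., Bromberg, F., and Schl\"uter, F. (2013). Markov random fields factorization with context-specific independences. arXiv:1306.2295.

Erd\H{o}s, P. (1947). Some remarks on the theory of graphs. \textit{Bull. Amer. Math. Soc.} 53, 292--294.

Exel, R. and Loring, T. (1989). Almost commuting unitary matrices. \textit{Proc. Amer. Math. Soc.} 106, 913--915.

Fridman, A. (2003). Mixed Markov models. \textit{Proc. Natl. Acad. Sci. USA} 100, 8092--8096.

Hammersley, J. M. and Clifford, P. (1971). Markov fields on finite graphs and lattices. Manuscript.

H{\o}jsgaard, S. (2004). Statistical inference in context specific interaction models for contingency tables. \textit{Scand. J. Stat.} 31, 143--158.

Huang, H. (2019). Induced subgraphs of hypercubes and a proof of the sensitivity conjecture. \textit{Ann. of Math.} 190, 949--955.

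Klivans, A. and Meka, R. (2017). Learning graphical models using multiplicative weights. \textit{Proc. FOCS}, 343--354.

Koehler, F. (2020). A note on minimax learning of tree models. Manuscript.

Kushilevitz, E., Linial, N., Rabinovich, Y., and Saks, M. (1996). Witness sets for families of binary vectors. \textit{J. Combin. Theory A} 73, 376--380.

Meka, R., Nguyen, O., and Vu, V. (2016). Anti-concentration for polynomials of independent random variables. \textit{Theory Comput.} 12, article 11.

Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. \textit{Comput. Complexity} 4, 301--313.

Nyman, H., Pensar, J., Koski, T., and Corander, J. (2014). Stratified graphical models - context-specific independence in graphical models. \textit{Bayesian Anal.} 9, 883--908. arXiv:1309.6415.

Nyman, H., Pensar, J., Koski, T., and Corander, J. (2016). Context-specific independence in graphical log-linear models. \textit{Comput. Statist.} 31. arXiv:1409.2713.

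Pensar, J., Nyman, H., and Corander, J. (2017). Structure learning of contextual Markov networks using marginal pseudo-likelihood. \textit{Scand. J. Stat.} 44. arXiv:2103.15540.

Razborov, A. and Viola, E. (2013). Real advantage. \textit{ACM Trans. Comput. Theory} 5(4).

Simon, H.-U. (1983). A tight $\Omega(\log\log n)$-bound on the time for parallel RAM's to compute nondegenerated Boolean functions. \textit{Proc. FCT}, 439--444.

\endgroup

\section*{Appendix A}
Proof of the upper bounds in Theorem \ref{order}.

\medskip\noindent
Each pair within an interaction is an edge in some context, and the task is to make these contexts coincide. We remove their disagreements one variable at a time, and show that each step fails for only boundedly many choices of that variable.

Call a function on a cube \textit{thin} if none of its context graphs has a complete set of size $k+1$. Fixing some variables of a thin function gives a thin function. This remains true if the fixed variables are kept as coordinates on which the function does not depend. Put
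\[
Q=\binom{k+1}{2},\qquad\kappa=(4Q)^{4Q(k+1)},\qquad M=3^Q\kappa^{Q+1}.
\]
By the standard bound in Ramsey's theorem, every coloring of the pairs of a $\kappa$-set with $4Q$ colors has a monochromatic set of size $k+1$. A \textit{system} is a list of at most $Q$ functions on the same cube, each a linear combination of at most four thin functions.

\begin{lemma}
\label{path}
Let a system, a point $y$, and a set of $M$ coordinates be given. Among these coordinates there are distinct $l_1,\ldots,l_{Q+1}$ with the following property. Along the path $y_0=y$, $y_t=y_{t-1}\oplus l_t$, every function $g$ of the system is constant or strictly monotone, and
\begin{equation}
\label{increment}
g(y_t)-g(y_{t-1})=g(y\oplus l_t)-g(y),\qquad 1\le t\le Q+1 .
\end{equation}
\end{lemma}
\begin{proof}
Choose a subset $L_0$ of $\kappa^{Q+1}$ coordinates such that, for each $g$, the sign of $g(y\oplus l)-g(y)$ is the same for all $l\in L_0$. Here zero counts as a sign. Monotonicity will then follow from \eqref{increment}.

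Suppose that $0\le t\le Q$, and that we have $y_t$ and a set $L_t\subseteq L_0$ of at least $\kappa^{Q+1-t}$ unused coordinates with
\begin{equation}
\label{invariant}
g(y_t\oplus l)-g(y_t)=g(y\oplus l)-g(y)\quad\text{for all } g \text{ and all } l\in L_t .
\end{equation}
Join two elements of $L_t$ if they are adjacent at $y_t$ for one of the at most $4Q$ thin functions. In this graph a maximal complete set has at most $\kappa-1$ elements, and every element of $L_t$ is equal or non-adjacent to one of them. So one of them, which we take as $l_{t+1}$, is equal or non-adjacent to more than $\kappa^{Q-t}$ elements. Let $L_{t+1}$ be the set of its non-neighbors other than itself. For $l\in L_{t+1}$, the second difference of every $g$ in the directions $l_{t+1}$ and $l$ vanishes at $y_t$. Hence \eqref{invariant} holds for $t+1$. Taking $l=l_{t+1}$ in \eqref{invariant} gives \eqref{increment}.
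\end{proof}

We also need a standard halving argument (see Kushilevitz et al., 1996).
\begin{itemize}
\item[(H)] If a non-empty set $B$ occupies a fraction $\beta$ of a cube, some face of dimension at least $\log_2(1/\beta)$ contains exactly one point of $B$.
\end{itemize}
To see this, as long as two points of $B$ remain, choose a coordinate on which the remaining points differ and fix it to its less frequent value. At most $\log_2|B|$ coordinates are fixed.

\begin{lemma}
\label{dense}
The set $B$ of points at which all functions of a system are non-zero is either empty or occupies more than a fraction $2^{-M}$ of the cube.
\end{lemma}
\begin{proof}
Otherwise, by (H), a face of dimension at least $M$ contains exactly one point $y$ of $B$. Apply Lemma \ref{path} at $y$ to $M$ free coordinates of this face. Each function is non-zero at $y$, so it vanishes at no more than one of $y_1,\ldots,y_{Q+1}$. One of these points therefore lies in $B$, a contradiction.
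\end{proof}

Now let $f=\log P$ be thin. For $A\subseteq K$, say that $K$ is \textit{complete up to $A$} if there are outcomes $x^e$, one for each pair $e\subseteq K$, that all agree outside $A$ and satisfy $\partial_ef(x^e)\neq0$. A set is active precisely when it is complete up to $\emptyset$. By (F1) and (F2), a subset $K$ of an interaction is complete up to $K$. The next lemma turns the density bound into a bound on a number of variables, a step in the spirit of Simon (1983).

\begin{lemma}
\label{step}
Let $A\subseteq S\subseteq\Delta$ with $|S|=k$. There are fewer than $C_0=2^{Q(k+1)}M2^M$ nodes $l\notin S$ such that $S\cup\{l\}$ is complete up to $A\cup\{l\}$ but not up to $A$.
\end{lemma}
\begin{proof}
Suppose that there are $C_0$ such nodes. For each of them choose witnessing outcomes $x^e$. Define the \textit{type} of $l$ as the list of values of these $Q$ outcomes on $S\cup\{l\}$, with $l$ regarded as a placeholder. There are at most $2^{Q(k+1)}$ types, so some set $L$ of $M2^M$ nodes has a common type.

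For a pair $e\subseteq S$, this type specifies the values $z^e\in\X_S$ of $x^e$ on $S$ and its value $b_e$ at $l$. For a pair $\{i,l\}$ with $i\in S$, it specifies values $z^i\in\X_S$. All the $z^e$ and $z^i$ agree on $S\setminus A$. For $y\in\X_{\Delta\setminus S}$ define
\[
g_e(y)=\partial_ef(z^e,y),\qquad h_i(y)=\partial_if(z^i,y).
\]
These $\binom k2+k=Q$ functions form a system that does not depend on $l$. For $l\in L$ let
\[
B_l=\{y:\ g_e(y^{l\to b_e})\neq0\text{ for all pairs }e\subseteq S,\ \ \partial_lh_i(y)\neq0\text{ for all }i\in S\}.
\]
This set is non-empty, because the witnesses for $l$ agree outside $S\cup\{l\}$. Each of its $Q$ defining functions is a linear combination of four restrictions of $f$. By Lemma \ref{dense}, $B_l$ occupies more than a fraction $2^{-M}$ of $\X_{\Delta\setminus S}$. Hence some point $y$ belongs to $B_l$ for at least $M$ nodes $l\in L$.

Apply Lemma \ref{path} to the system $(g_e,h_i)$, the point $y$, and $M$ of these nodes. Since $y\in B_{l_1}$, each $g_e$ is non-zero at $y_0$ or at $y_1$. It therefore has at most one zero on the path. Choose $t\le Q$ such that $g_e(y_t)\neq0$ for all $e$, and put $l=l_{t+1}$. By \eqref{increment} and $y\in B_l$, we also have $\partial_lh_i(y_t)\neq0$ for all $i\in S$.

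Thus each pair $e\subseteq S$ is an edge at $(z^e,y_t)$, and each pair $\{i,l\}$ is an edge at $(z^i,y_t)$. These outcomes agree outside $A$. So $S\cup\{l\}$ is complete up to $A$, contrary to the choice of $L$.
\end{proof}

Let $T$ be an interaction of order $m>k$. For a subset $K=\{v_1<\cdots<v_{k+1}\}$ of $T$, put $A_j=\{v_1,\ldots,v_j\}$. The set $K$ is complete up to $A_{k+1}$ but not up to $A_0=\emptyset$. So for some $j$ it is complete up to $A_j$ but not up to $A_{j-1}$. Then $v_j$ is one of the nodes counted in Lemma \ref{step} for $S=K\setminus\{v_j\}$ and $A=A_{j-1}$, and $A$ is one of the $k+1$ initial segments of $S$. Counting the sets $K$ gives
\[
\binom m{k+1}\le\binom mk(k+1)C_0,\qquad\text{that is,}\qquad m\le k+(k+1)^2C_0 .
\]
As $M=2^{O(k^5\log(k+1))}$, this is the asserted upper bound on $R(k)$.

Finally, suppose that each set $U$ spans at most $s|U|$ edges in every context graph. Let $\{i,j\}$ be an edge of the underlying graph, and consider a face of $\X_{\Delta\setminus\{i,j\}}$ of dimension $\rho$ on which $\partial_{ij}f$ is non-zero at exactly one point $y$. For any two free coordinates $a,b$ we have $\partial_{ab}\partial_{ij}f(y)\neq0$. By (F1), $\{a,b\}$ is an edge in one of the four context graphs whose outcomes extend $y$. Therefore $\binom\rho2\le4s\rho$, and $\rho\le8s+1$. By (H), the edge $\{i,j\}$ is present in at least a fraction $2^{-8s-1}$ of the context graphs. Averaging the number of edges within an interaction of order $m$ gives $\binom m22^{-8s-1}\le sm$, so $m\le s2^{8s+2}+1$. $\square$

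\section*{Appendix B}
Proof of Theorem \ref{minimax}.

\medskip\noindent
\textit{Upper bounds.} We use the minimum distance theorem (Devroye and Lugosi, 2001, Section 8.1). It states that if the sets $\{x:P(x)>P'(x)\}$, with $P$ and $P'$ ranging over a class of distributions, have VC dimension $v$, then the minimax risk of the class is at most an absolute constant times $\sqrt{v/n}$.

Suppose that every difference $\log P-\log P'$ lies in one of $J$ linear spaces of dimension at most $m$. The positivity sets of one such space have VC dimension at most $m$. By Sauer's lemma, either $v\le m$ or $2^v\le J(\mathrm ev/m)^m$. In both cases $v=O(m+\log J)$.

By Theorems \ref{order} and \ref{factor}(b), each difference has at most $m=2C_k\nu+1$ monomials, chosen from the at most $(d+1)^{R(k)}$ monomials of degree at most $R(k)$. Hence $v=O_k(\nu\log d)$, which gives the upper bound in (a). In case (c), a perfect elimination ordering shows that $\nu\le2^{k-1}d$.

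In case (b), use the spaces spanned by all monomials of degree at most $k$ together with at most $2C_kd^{k-1}$ further monomials of degree at most $R(k)$. These spaces suffice by Theorem \ref{factor}(c). Now $m=O_k(d^k)$ and $\log J=O_k(d^{k-1}\log d)$, so $v=O_k(d^k)$.

\medskip\noindent
\textit{Lower bounds.} Suppose that we have $N$ lists, each containing $\ell$ non-empty subsets of $\Delta$, with no subset appearing twice. Suppose also that for every choice of one set from each list, the chosen sets are all complete in some graph of $\mathcal H$. We show that
\begin{equation}
\label{lower}
\mathcal R_n(\mathcal H)\ge\frac{\epsilon}{160},\qquad\text{where}\quad\epsilon=\frac1{160}\min\Big\{1,\sqrt{N\log(2\ell)/n}\Big\}.
\end{equation}
For (a), take $\ell=1$ and the $N=\nu$ non-empty complete sets of a maximizing graph. For (b), a complete $k$-partite graph gives $\nu\ge\lfloor d/k\rfloor^k$. For (c), take two disjoint sets of $\lfloor d/2\rfloor$ nodes, and for each node in the first set list its pairs with the nodes of the second. Every choice gives a forest, and $N=\ell=\lfloor d/2\rfloor$.

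To prove \eqref{lower}, let $\theta=(\theta_1,\ldots,\theta_N)$ have independent coordinates $\theta_u=(\sigma_u,K_u)$, each uniform over the $2\ell$ combinations of a sign and a set from list $u$. Let $\mu$ be the uniform distribution on $\X_\Delta$, and let $P_\theta$ have density $p_\theta$ with respect to $\mu$, where
\[
f_\theta(x)=\frac{\epsilon}{\sqrt N}\sum_{u=1}^N\sigma_u\prod_{i\in K_u}(-1)^{x_i},\qquad Z_\theta=\int\exp(f_\theta)\,d\mu,\qquad p_\theta=\frac{\exp(f_\theta)}{Z_\theta}.
\]
Each $P_\theta$ belongs to an ordinary graphical model with a graph in $\mathcal H$, and hence to $\mathcal P(\mathcal H)$. Jensen's inequality gives $Z_\theta\ge1$. Below, $\E$ includes an average over an independent $x\sim\mu$. For fixed $x$, the value $f_\theta(x)$ is a scaled sum of independent signs, so
\[
\E\exp(\lambda f_\theta)\le\exp(\lambda^2\epsilon^2/2),\qquad\E f_\theta^4\le3\epsilon^4 .
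\]

Draw the data $\mathbf X$ from $P_\theta$, and then draw $\theta'$ from the posterior, independently of $\theta$ given $\mathbf X$. The mutual information satisfies
\[
I(\theta;\theta')\le I(\theta;\mathbf X)\le n\,\E\,\mathrm{KL}(P_\theta\|\mu)\le n(\E p_\theta^2-1)\le n(\exp(2\epsilon^2)-1)\le4n\epsilon^2<\tfrac18N\log(2\ell).
\]
Let $q$ be the average over $u$ of the probability that $\theta_u=\theta'_u$, and let $\mathrm{kl}$ denote the binary relative entropy. Independence of the $\theta_u$, data processing and convexity give
\[
I(\theta;\theta')\ge\sum_uI(\theta_u;\theta'_u)\ge N\,\mathrm{kl}\big(q\,\|\,1/(2\ell)\big).
\]
We have $\mathrm{kl}(3/4\,\|\,1/L)\ge\frac18\log L$ for every integer $L\ge2$. This is a direct computation for $L=2$, and for $L\ge3$ it follows from $\mathrm{kl}(3/4\,\|\,1/L)\ge\frac34\log L-0.57$. Hence $q<3/4$.

Put $h=f_\theta-f_{\theta'}$. By orthogonality, each $u$ with $\theta_u\neq\theta'_u$ contributes at least $2\epsilon^2/N$ to $\int h^2d\mu$, so $\E h^2\ge\epsilon^2/2$. Since $\theta'$ has the same law as $\theta$, we also have $\E h^4\le48\epsilon^4$. H\"older's inequality gives
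\[
\E|h|\ge(\E h^2)^{3/2}(\E h^4)^{-1/2}\ge\epsilon/20 .
\]
Furthermore,
\[
\int|p_\theta-1-f_\theta|\,d\mu\le\int|p_\theta-\exp(f_\theta)|\,d\mu+\int(\exp(f_\theta)-1-f_\theta)\,d\mu=2(Z_\theta-1),
\]
and the expectation of the right-hand side is at most $2\epsilon^2$. Therefore
\[
2\,\E\,\mathrm{TV}(P_\theta,P_{\theta'})=\E|p_\theta-p_{\theta'}|\ge\epsilon/20-4\epsilon^2\ge\epsilon/40 .
\]
The pairs $(\theta,\mathbf X)$ and $(\theta',\mathbf X)$ have the same law. By the triangle inequality, every estimator $\hat P$ satisfies $\E\,\mathrm{TV}(\hat P,P_\theta)\ge\frac12\E\,\mathrm{TV}(P_\theta,P_{\theta'})\ge\epsilon/160$, which proves \eqref{lower}. $\square$

\end{document}
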